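# Bayesian Agreement with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian predictors share a prior but observe different features. How long must they talk before their predictions agree to within $\epsilon$? Aaronson (2005) showed that $O(1/\epsilon^2)$ bits suffice for any fixed failure probability, and asked whether this is tight. He also showed that the usual protocol, in which the agents take turns announcing their predictions, can need almost that many messages.

We show that the quadratic bound is loose by a polynomial factor. There is an absolute constant $c>0$ such that, for every prior and every bounded target, a private-coin protocol reaches agreement with $O(1/\epsilon^{2-c})$ bits. The observations may be arbitrarily long and arbitrarily correlated. The proof uses zero-sum games to make the agents' prediction errors proportional to two fixed functions. It then cancels these errors with a small amount of probability mass supplied by hashing.

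## 1 Introduction

Consider a hospital and an imaging lab that each estimate a patient's risk of a disease. They hold different records, and the records are too large to exchange. Both may reason perfectly and still report different numbers. They would like to settle on a common estimate after a short conversation, with each estimate remaining the true conditional probability given everything its owner knows.

Formally, a pair $(x,y)$ is drawn from a known prior $P$. Alice sees $x$, Bob sees $y$, and both want to predict $f(x,y)\in[0,1]$. After a conversation with transcript $\Pi$, they *$(\epsilon,\delta)$-agree* if
$$\Pr\Big[\,\big|\mathbf E[f\mid x,\Pi]-\mathbf E[f\mid y,\Pi]\big|>\epsilon\,\Big]\le\delta .$$

Aumann [Aum76] proved that posteriors which are common knowledge must be equal. Geanakoplos and Polemarchakis [GP82] proved that repeatedly announcing them leads to agreement. Aaronson [Aar05] made this quantitative: $O(1/(\delta\epsilon^2))$ bits always suffice. While the agents disagree, their predictions perform an unbiased walk in $[0,1]$ with steps of size about $\epsilon$, and such a walk lasts about $1/\epsilon^2$ steps.

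Aaronson asked whether this bound is tight. He gave an instance on which announcing predictions takes almost $1/\epsilon^2$ messages, along with a better protocol for that instance. His lower bound against all protocols is $\Omega(\log(1/\epsilon))$. To our knowledge, the exponent $2$ has not been improved for general priors.

### 1.1 Beating the quadratic bound for every prior

**Our main result.** For every prior and every target, **$(\epsilon,\delta)$-agreement can be reached with $O(\delta^{-2}\epsilon^{-2+c})$ bits, where $c>0$ is an absolute constant** (Theorem 4.1). So for fixed $\delta$, no family of instances requires $\epsilon^{-2+o(1)}$ bits. We assume nothing about the dependence between $x$ and $y$.

**What we do not show.** The proof gives $c=10^{-7}$, and we have not tried to optimize it. Aaronson also asked whether some instance needs polynomially many bits in $1/\epsilon$. That question remains open here. Our agents use private coins, and we make no claim about their running time.

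### 1.2 Technical overview: agreement from reserves

Let $p=\mathbf E f$ and let $K$ be a small power of $1/\epsilon$. If some protocol gains variance $K^2\epsilon^2$ per bit in the public prediction, the agents run it and beat the usual walk. Otherwise we call the prior *calm*. We show that from a calm prior, a protocol of length $\mathrm{poly}(K)$ ends in publicly recognizable agreement with probability $1/\mathrm{poly}(K)$.

A transcript reweights the prior by a product $a(x)b(y)$. Both agents then predict $\theta$ exactly when the matrix $P\,a\,b\,(\theta-f)$ has zero row and column sums. We approach this in three steps.

1. **Making the sums regular.** Fix positive reference measures on the rows and the columns. A sequence of zero-sum games yields weights whose row and column sums are nearly proportional to these measures.

2. **Keeping some mass.** For correlated observations, a product of large sets can have probability zero, and then its sums vanish trivially. We therefore place $\theta$ well above $p$ and keep the sums *positive*. If the resulting weights had very little mass, their conditional mean would lie far below $p$. Calmness prevents this from happening too often.

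3. **Cancelling the sums.** We add a few rows and columns on which $f$ is much larger than $\theta$ on average. We call them *reserves*. Their contributions are the reference measures of step 1, so the right multiples cancel the positive sums.

Reserves come from long messages, and a long message can destroy calmness. We avoid this with hashing. An agent acting as a reserve sends a hash of a long message, and an agent in the main part sends a random string. The main part can then be sampled by a very short protocol, so it inherits calmness.

### 1.3 Organization of this paper

Section 2 discusses related work and Section 3 fixes notation. Section 4 derives the main theorem from a dichotomy. Section 5 constructs reserves and Section 6 analyzes the games. Section 7 combines them to prove the dichotomy. Two routine proofs appear in Appendix A.

## 2 Related work

**Agreement protocols.** We use Aaronson's variance argument [Aar05] to account for the phases in which the prediction moves quickly. Collina, Goel, Gupta and Roth [CGGR25] replace Bayesian reasoning by tractable calibration conditions. Other work studies when agreement aggregates information [FNW23, CGG+25], agreement among many agents on many tasks [Nay25], and computationally efficient protocols that achieve high utility [BEHR26]. Our question concerns the number of bits in the original two-agent model.

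**Multicalibration.** Lemma 5.3 repeatedly finds a level set of Bob's predictor on which a function of $x$ correlates with the residual, and splits on that function. This is the auditing step of multicalibration [HKRR18], in the partition form used by Gopalan, Kalai, Reingold, Sharan and Wieder [GKR+21]. We use it to show that if the audit keeps failing, the predictions must spread out.

**Other tools.** Our hashing is a one-shot form of Slepian–Wolf binning [SW73], and Lemma 3.2 uses rejection sampling as in [HJMR07]. Zero-sum games over distributions of bounded density are familiar from the hard-core lemma [Imp95]. Lemma 6.3 is a weighted form of the almost-regular subgraph argument of Erdős and Simonovits [ES70]. See also [AKS08] on nearly regular subgraphs.

## 3 Notation and Preliminaries

The sets $X$ and $Y$ are finite, and $f:X\times Y\to[0,1]$ is fixed. A target that also depends on unobserved randomness is replaced by its conditional mean given $(x,y)$.

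A *state* is a distribution $Q$ on $X\times Y$, with marginals $Q_X,Q_Y$ and *mean* $\mathbf E_Qf$. For nonnegative weights $a$ on $X$ and $b$ on $Y$, write
$$Q[a,b]=\mathbf E_Q[a(x)b(y)],\qquad Q[a]=Q[a,1],\qquad Q[b]=Q[1,b].$$
We write $Q|a$ and $Q|b$ for $Q$ reweighted by $a$ or by $b$ and normalized. The predictions in state $Q$ are $V(x)=\mathbf E_Q[f\mid x]$ and $U(y)=\mathbf E_Q[f\mid y]$. The state is *good* if $\Pr_Q[|V-U|>\epsilon]\le\delta$.

Protocols may use private and public coins, and public coins count as part of the transcript. The likelihood of a transcript has the form $a(x)b(y)$, so each transcript determines a publicly known posterior state. The agents' predictions are the $V$ and $U$ of that state, because their private coins carry no further information about $f$. Fixing the public coins changes no posterior, so they can be removed at the end by averaging.

**Parameters.** Set
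$$c=10^{-7},\qquad K=\epsilon^{-c},\qquad \ell=\lceil 2\log_2(1/\epsilon)\rceil .$$
Except in Theorem 4.1, we assume that $\delta\ge1/K$ and that $\epsilon$ is below an absolute constant. In particular, $K$ exceeds any absolute constant times any fixed power of $\ell$ that appears below. The notation $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hides only absolute constants.

### 3.1 Calm states

Fix a prior $P$ and let $p=\mathbf E_Pf$. We measure the calmness of every state against this same $p$.

**Definition 3.1.** Let $\phi_n(Q)$ be the supremum of $\mathbf E(p'-p)^2$ over protocols of at most $n$ bits started in $Q$, where $p'$ is the mean of the final state. For $\sigma\ge\epsilon$, the state $Q$ is *$\sigma$-calm* if $\phi_n(Q)\le n\sigma^2$ for all $n\ge\ell$.

We record two consequences for a $\sigma$-calm state $Q$. First, let $M$ be a $t$-bit message from Alice and let $W=\mathbf E_Q[f\mid y,M]$. Bob can use $\ell$ bits to name an interval of length $\epsilon$ containing $W$, after which $|p'-W|\le\epsilon$. Hence
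$$\mathbf E_Q(W-p)^2\le4(t+\ell)\sigma^2. \tag{1}$$
Second, for weights $a,b$ with values in $[0,1]$, the agents can send one bit each, with biases $a(x)$ and $b(y)$. Hence
$$\big|\mathbf E_Q[ab\,(f-p)]\big|\le\sigma\sqrt\ell . \tag{2}$$

Calmness passes to a typical random restriction. For a random weight $B$, the *tilted law* is the law of $B$ reweighted by $Q[B]$.

**Lemma 3.2.** Let $Q$ be $\sigma$-calm and let $\kappa\ge\epsilon$. Let $B:Y\to[0,1]$ be random, with $\mathbf E B(y)=\kappa$ on a set of $Q_Y$-probability at least $1/4$ and $B=0$ elsewhere. Under the tilted law, $Q|B$ is $K\sigma$-calm with probability at least $0.99$.

The proof is in Appendix A. The lemma does not depend on how many bits are needed to describe $B$.

## 4 Agreement with subquadratic communication

**Theorem 4.1.** Let $c=10^{-7}$. For all finite $X,Y$, every prior on $X\times Y$, every $f:X\times Y\to[0,1]$ and all $\epsilon,\delta\in(0,1)$, there is a private-coin protocol of $O(\delta^{-2}\epsilon^{-2+c})$ bits after which the agents $(\epsilon,\delta)$-agree.

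The theorem rests on the following dichotomy, which we prove in Section 7.

**Lemma 4.2.** Every prior $P$ satisfies at least one of the following.

- **(a)** For some $n$, an $n$-bit protocol has $\mathbf E(p'-p)^2>nK^2\epsilon^2$.
- **(b)** A protocol of at most $\epsilon^{-1/2}$ bits ends in a good state with probability at least $\epsilon^{1/2}$.

*Proof of Theorem 4.1.* If $\delta<2/K$, or if $\epsilon$ exceeds an absolute constant, then Aaronson's bound of $O(1/(\delta\epsilon^2))$ bits [Aar05, Theorem 6] suffices. Otherwise, define good states using $\delta/2$ in place of $\delta$.

The agents work in phases. If the current state is good, they stop and send only blank bits afterwards. If not, they apply Lemma 4.2 with the current state as the prior, and run the resulting protocol.

The means of the successive states form a martingale in $[0,1]$, so their squared increments have expected sum at most $1$. Phases of type (a) therefore use at most $1/(K\epsilon)^2$ bits in expectation. The expected number of phases of type (b) is at most $\epsilon^{-1/2}$, so they use at most $1/\epsilon$ bits in expectation. The expected total is at most $2\epsilon^{-2+2c}$.

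Cut the protocol off after $4\delta^{-1}\epsilon^{-2+2c}$ bits. By Markov's inequality, it has stopped with probability at least $1-\delta/2$. Given that it has stopped, the predictions differ by more than $\epsilon$ with probability at most $\delta/2$. Finally, fix the public coins. ∎

## 5 Reserves from hashing

**Definition 5.1.** A *reserve for Alice* in state $Q$, of height $S$ and size $T$, is a random pair of weights $u:X\to[0,\infty)$ and $B:Y\to[0,1]$ with the following properties, where $\kappa=1/(64T^4)$.

1. **(Transmission)** The pair is determined by public coins and a uniform index $r\in[J]$, where $J\le2^{3T}$ depends on the coins. For every value of the coins and every $x$, the average of $u(x)$ over $r$ is $1$.
2. **(Coverage)** $\mathbf E B(y)=\kappa$ on a set of $Q_Y$-probability at least $1/4$, and $B=0$ elsewhere.
3. **(Height)** Whenever $B(y)>0$,
$$T\le\mathbf E_Q[u\mid y]\le3T\qquad\text{and}\qquad\mathbf E_Q[u\,(f-p-S)\mid y]\ge0 .$$

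A reserve for Bob is defined by exchanging the agents.

**Lemma 5.2.** Let $K^2\le R\le K^{3500}$, $S=R\epsilon$ and $T=\lceil R^{33}\rceil$. Suppose that $Q$ is $(S/K)$-calm, and that every protocol of $T+\ell$ bits started in $Q$ ends in a good state with probability less than $1/8$. Then each agent has a reserve in $Q$ of height $S$ and size $T$. Moreover, $\kappa\ge R^{-133}$.

We first show that Alice can move Bob's prediction far upward while he stays silent.

**Lemma 5.3.** In the setting of Lemma 5.2, there are a function $M:X\to\{0,1\}^T$ and a set $Y_0$ with $Q_Y(Y_0)\ge1/4$ such that $W=\mathbf E_Q[f\mid y,M]$ satisfies, for every $y\in Y_0$,
$$\Pr[W\ge p+2S\mid y]\ge\frac1{2T},\qquad\mathbf E[(W-p)^2\mid y]\le10TS^2 .$$

*Proof.* We define $M$ one bit at a time. Let $W_t$ be Bob's prediction after $t$ bits. It is a martingale, also conditionally on $y$. Whatever bits we choose, (1) gives
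$$\mathbf E(W_0-p)^2\le S^2/100,\qquad\mathbf E(W_T-p)^2\le TS^2. \tag{3}$$

Call Bob *active* at time $t$ if $|W_s-p|\le20S$ for all $s\le t$. Divide $[p-20S,p+20S]$ into at most $R^2$ intervals of length at most $\epsilon\delta/2$. A *cell* at time $t$ is the event that the first $t$ bits take a given value, Bob is active, and $W_t$ lies in a given interval. Bob could announce his cell, or that he is inactive, with $\ell$ bits. So cells whose states are good have total probability less than $1/8$.

Consider a cell whose state is not good, and let $e$ be the midpoint of its interval. In that state, $U=W_t$, $|U-e|\le\epsilon\delta/4$ and $\mathbf E|V-U|\ge\epsilon\delta$. The function $\chi(x)=\operatorname{sign}(V(x)-e)\in\{\pm1\}$ therefore satisfies
$$\mathbf E[\chi\,(f-W_t)\mid\text{cell}]\ \ge\ \mathbf E[\,|V-e|\mid\text{cell}]-\epsilon\delta/4\ \ge\ \epsilon\delta/2 .$$
For each value of the first $t$ bits, let the next bit be $\chi(x)$ for the most probable cell that is not good. If there is no such cell, send a constant. Bob then knows both $\chi$ and whether the chosen cell occurred, so we may replace $f$ by $W_{t+1}$ in the last display.

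Suppose that Bob is active at time $T$ with probability at least $1/4$. Then at every earlier time the chosen cells have total probability at least $1/(8R^2)$. With $d_t=W_{t+1}-W_t$ and $\zeta=\epsilon/R^3$, we get
$$\mathbf E\big[\,|d_t|\cdot\mathbf 1(\text{active at }t)\big]\ge\frac{\epsilon\delta}{16R^2}\ge\zeta .$$
Let $N$ count the times $t<T$ at which Bob is active and $|d_t|\ge\zeta/2$. By (3), $\sum_t\mathbf E d_t^2\le TS^2$. Cauchy–Schwarz gives $T\zeta/2\le\sqrt{\mathbf EN\cdot TS^2}$, so
$$\mathbf EN\ge T/(4R^8).$$

For an upper bound, let $H(s)=s^2$ on $[-21S,21S]$, continued along its tangent lines. Then $H$ is convex and $0\le H(s)\le42S|s|$. At each step counted by $N$, $H(W_{t+1}-p)$ exceeds its linear approximation at $W_t-p$ by at least $\zeta^2/4$. Let $\tau$ be the first inactive time, or $T$ if there is none. Optional stopping and (3) give
$$\frac{\zeta^2}4\,\mathbf EN\le\mathbf EH(W_\tau-p)\le42S\,\mathbf E|W_T-p|\le42S^2\sqrt T .$$
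So $\mathbf EN\le168R^8\sqrt T$. The two bounds force $T\le672^2R^{32}$, a contradiction.

Thus Bob becomes inactive with probability more than $3/4$. Let $Y_0$ consist of those $y$ for which:

- he becomes inactive with conditional probability at least $1/2$;
- $|W_0-p|\le S$;
- $\mathbf E[(W_T-p)^2\mid y]\le10TS^2$.

By Markov's inequality and (3), $Q_Y(Y_0)\ge\frac12-\frac1{100}-\frac1{10}\ge\frac14$.

Fix $y\in Y_0$ and condition on it. We have $\mathbf E|W_T-p|\ge\mathbf E|W_\tau-p|\ge10S$ and $\mathbf E(W_T-p)\ge-S$. The positive part of $W_T-p$ thus has mean at least $4.5S$, of which at least $2.5S$ comes from the event $W_T\ge p+2S$. By Cauchy–Schwarz, this event has probability at least $2.5^2/(10T)\ge1/(2T)$. ∎

*Proof of Lemma 5.2.* By symmetry we treat Alice. The public coins choose a uniform $k\in\{1,\dots,2T\}$ and a uniformly random function $h:\{0,1\}^T\to[J]$, where $J=T2^k$. For $r\in[J]$, put
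$$u(x)=J\cdot\mathbf 1\big(h(M(x))=r\big).$$
This has the transmission property.

Fix $y\in Y_0$. For a message $i$, let $q_i=\Pr[M=i\mid y]$, and let $W^{(i)}$ be Bob's prediction after receiving it. Messages with $q_i\le2^{-2T}$ have total probability at most $2^{-T}\le1/(4T)$. So for some $k\in\{1,\dots,2T\}$, the set
$$I=\{i:\ W^{(i)}\ge p+2S,\ \ 2^{-k}<q_i\le2^{1-k}\}$$
has conditional probability at least $1/(8T^2)$. In particular, $|I|\ge2^k/(16T^2)$.

Condition on the coins choosing this $k$. For $i\in I$, define
$$\Xi_i=J\sum_{j\ne i:\ h(j)=r}q_j\Big(1+\frac{|W^{(j)}-p|}S\Big).$$
This variable is independent of the event $h(i)=r$, and its mean is at most $1+\sqrt{10T}\le T/4$. So the event
$$E_i=\{h(i)=r,\ \Xi_i\le T/2\}$$
has probability at least $1/(2J)$. The events $E_i$ are disjoint, because $Jq_j>T$ for every $j\in I$. On $E_i$,
$$T<\mathbf E_Q[u\mid y]\le2T+\Xi_i\le3T,\qquad\mathbf E_Q[u\,(f-p-S)\mid y]\ge TS-S\,\Xi_i\ge0 .$$

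Hence the height conditions hold at $y$ with probability
$$\pi(y)\ge\frac1{2T}\cdot\frac{2^k}{16T^2}\cdot\frac1{2T2^k}=\kappa .$$
Set $B(y)=\kappa/\pi(y)$ if $y\in Y_0$ and the height conditions hold at $y$. Set $B(y)=0$ otherwise. This gives the coverage and height properties. ∎

## 6 Regular pairs from zero-sum games

Let $g$ be any real matrix, extended bilinearly to distributions $\alpha$ on rows and $\beta$ on columns. The next lemma makes its row and column averages nearly constant. We will need the exponent in Bob's density bound to be smaller than $2$.

**Lemma 6.1.** For every $\Lambda\ge1$ there is an $L$ with the following property. Let $z>0$, and let $\alpha_0,\beta_0$ be distributions such that
$$g(\alpha,\beta_0)\ge z\ \ \text{for all }\alpha\le L\alpha_0,\qquad g(\alpha_0,\beta)\le\Lambda z\ \ \text{for all }\beta\le L\beta_0 .$$
Then for every $\eta\in(0,1)$ there are distributions $\alpha\le L\eta^{-360}\alpha_0$ and $\beta\le L\eta^{-3/2}\beta_0$ such that $\gamma=g(\alpha,\beta)$ lies in $[z/2,2\Lambda z]$ and
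$$\mathbf E_{x\sim\alpha}|g(x,\beta)-\gamma|\le\eta\gamma,\qquad\mathbf E_{y\sim\beta}|g(\alpha,y)-\gamma|\le\eta\gamma .$$

Fix a starting pair $(\alpha_0,\beta_0)$, and let one agent maximize $g$ while the other minimizes it. Let $G(i,t)$ be the value of this game when the strategies are restricted to $\alpha\le2^i\alpha_0$ and $\beta\le(5/4)^t\beta_0$. Equilibria exist by the minimax theorem. If Alice maximizes, the *gap* of a pair is
$$\max_{y\in\operatorname{supp}\beta}g(\alpha,y)-\min_{x\in\operatorname{supp}\alpha}g(x,\beta).$$
If she minimizes, the gap is the same expression for $-g$.

**Lemma 6.2.** Suppose that the values $G(i,t)$, for $0\le i\le4n$ and $0\le t\le n$, lie in an interval of length $\Delta$. Then for some $i\le4n$, the games $(i,1),\dots,(i,n)$ have equilibria whose gaps sum to at most $5.5\Delta$.

*Proof.* Assume that Alice maximizes. Take an equilibrium $(\alpha,\beta)$ of game $(i,t)$ with $i,t\ge1$, and let $\lambda=\min_{x\in\operatorname{supp}\alpha}g(x,\beta)$. Since $\alpha$ is a best response, it meets its cap wherever $g(x,\beta)>\lambda$. So
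$$G(i,t)=\lambda+2^i\,\mathbf E_{\alpha_0}(g(x,\beta)-\lambda)_+ .$$
If Alice's cap is halved, the same $\beta$ holds her to at most $\lambda+(G(i,t)-\lambda)/2$. Therefore
$$G(i,t)-\lambda\le2\big(G(i,t)-G(i-1,t)\big).$$
The same argument applies to Bob, whose cap shrinks by the factor $4/5$. So the gap is at most
$$2\big(G(i,t)-G(i-1,t)\big)+5\big(G(i,t-1)-G(i,t)\big).$$
For each $i$, the second terms sum over $t$ to at most $5\Delta$. The first terms sum over $i$ and $t$ to at most $2n\Delta$. So for one of the $4n$ choices of $i$, they sum over $t$ to at most $\Delta/2$. ∎

*Proof of Lemma 6.1.* Take $n=\lceil77\Lambda\rceil$ and $L=2^{4n}(7/6)^{7200}$. Start with Alice minimizing. By hypothesis, all values lie in $[z,\Lambda z]$. Lemma 6.2 gives a pair with value in this interval, gap at most $z/14$, and both density ratios at most $2^{4n}$.

Now restart from the current pair and exchange the maximizer and the minimizer. Suppose that Alice has just maximized, and that the gap is at most $\Delta$. In every new game:

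- Bob secures at least $\min_{x\in\operatorname{supp}\alpha}g(x,\beta)$ by keeping $\beta$;
- Alice secures at most $\max_{y\in\operatorname{supp}\beta}g(\alpha,y)$ by keeping $\alpha$.

So all new values, and the old value, lie in an interval of length $\Delta$. The case in which Alice has just minimized is symmetric.

Apply Lemma 6.2 with $n=20$. Since $\sum_{t=1}^{20}(6/7)^t>5.5$, some $t\in\{1,\dots,20\}$ gives gap at most $(6/7)^t\Delta$. In this step Bob's density grows by a factor of at most $(5/4)^t\le(7/6)^{3t/2}$, and Alice's by at most $2^{80}\le(7/6)^{360t}$.

Repeat until the product of the factors $(6/7)^t$ first falls below $\eta$. The product is then at least $(6/7)^{20}\eta$, which gives the density bounds. After the first step, the value moves by at most $(z/14)\sum_{j\ge0}(6/7)^j=z/2$ in total. The final gap is at most $\eta z/14$.

Finally, a random variable whose deviation from its mean is at most $\Delta$ on one side has mean absolute deviation at most $2\Delta$. So both deviations in the lemma are at most $\eta z/7\le\eta\gamma$. ∎

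The starting pair will come from the following lemma, proved in Appendix A.

**Lemma 6.3.** Let $Q$ be a state, and let $X_1\times Y_1$ have probability $w_1>0$. It contains a rectangle $X_*\times Y_*$ of probability $w_0\ge w_1^2/4$ such that, for all $x\in X_*$ and $y\in Y_*$,
$$Q(\{x\}\times Y_*)\ge\frac{w_0}{1024}\cdot\frac{Q_X(x)}{Q_X(X_*)},\qquad Q(X_*\times\{y\})\le64w_0\cdot\frac{Q_Y(y)}{Q_Y(Y_*)} .$$

## 7 Agreement from reserves

We now prove Lemma 4.2. Assume that both (a) and (b) fail. Then $P$ is $K\epsilon$-calm. We will construct a protocol as in (b), which is a contradiction. Set
$$m=K^{24}\epsilon,\qquad\theta=p+m,\qquad\eta=K^{-26},\qquad S_2=K^{26}\epsilon,\qquad S_1=K^{3500}\epsilon .$$
Let $T_j$ and $\kappa_j$ be the parameters in Lemma 5.2 for height $S_j$. Then $\kappa_2\ge K^{-3458}$ and $\kappa_1\ge K^{-465500}$. Recall that $\epsilon^{-1/2}=K^{5\cdot10^6}$.

### 7.1 Two nested reserves

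Since (b) fails, Lemma 5.2 gives a reserve $(u,B)$ for Alice in $P$, of height $S_1$. Let $P_1=P|B$. Call $(u,B)$ *typical* if $P_1$ is $K^2\epsilon$-calm and $P[B]\ge\kappa_1/K$. By Lemma 3.2 and the coverage property, this has tilted probability at least $0.99-4/K\ge1/2$.

Fix a typical $(u,B)$. One bit from Bob leads from $P$ to $P_1$ with probability $P[B]$. Since (b) fails, no protocol of $T_2+\ell$ bits reaches a good state from $P_1$ with probability $1/8$. So Lemma 5.2 gives a reserve for Bob in $P_1$, of height $S_2$. Denote it by $(v,A)$, where $v$ is a weight on $Y$ and $A$ is a weight on $X$.

Let $Q=P_1|A$. Call $(v,A)$ *typical* if
$$Q\text{ is }K^3\epsilon\text{-calm},\qquad P_1[A]\ge\kappa_2/K,\qquad P_1[v]/P_1[A]\le K/\kappa_2. \tag{4}$$
The last ratio has tilted mean at most $4/\kappa_2$, because $\mathbf Ev(y)=1$ for every $y$. So (4) holds with tilted probability at least $0.99-8/K\ge1/2$.

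Put $Z=P[A,B]=P[B]\,P_1[A]$, so that $Q=PAB/Z$. Under the original, untilted laws,
$$\mathbf E\big[Z\cdot\mathbf 1(\text{both pairs are typical})\big]\ge\kappa_1\kappa_2/64. \tag{5}$$

Fix typical pairs until Section 7.4. On the supports of $Q_X$ and $Q_Y$, define the reference measures
$$\mu(x)=\frac1Z\sum_yP(x,y)A(x)B(y)v(y)(f-\theta)=Q_X(x)\,\mathbf E_{P_1}[v(f-\theta)\mid x],$$
$$\nu(y)=\frac1Z\sum_xP(x,y)u(x)B(y)(f-\theta)=Q_Y(y)\,\frac{\mathbf E_P[u(f-\theta)\mid y]}{\mathbf E_P[A\mid y]} .$$
Since $m\le S_j/2$, the height property gives
$$\mathbf E_{P_1}[v(f-\theta)\mid x]\ge\frac{S_2}2\mathbf E_{P_1}[v\mid x],\qquad\mathbf E_P[u(f-\theta)\mid y]\ge\frac{S_1}2\mathbf E_P[u\mid y]. \tag{6}$$
In particular,
$$\mu\ge\tfrac12T_2S_2\,Q_X,\qquad\nu\ge\tfrac12T_1S_1\,Q_Y. \tag{7}$$

### 7.2 A regular pair with enough mass

We have $\mu/Q_X\le3T_2$. Columns with $\mathbf E_P[A\mid y]<P_1[A]/2$ have $Q$-probability at most $1/2$. On the other columns, (4) gives $\nu/Q_Y\le6T_1K/\kappa_2$. Together with (7), this shows that each ratio varies by a factor of at most $1/\epsilon$ on the remaining rows and columns.

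Divide the rows and the remaining columns into dyadic classes according to these ratios. Some pair of classes has probability at least $1/(2\ell^2)$. Apply Lemma 6.3 to that pair. We get a rectangle $X_*\times Y_*$ of probability $w_0\ge1/(16\ell^4)$. Let $\bar\mu$ and $\bar\nu$ be $\mu$ and $\nu$ restricted to $X_*$ and $Y_*$ and normalized. For $x\in X_*$ and $y\in Y_*$,
$$Q(\{x\}\times Y_*)\ge w_0\bar\mu(x)/2048,\qquad Q(X_*\times\{y\})\le128w_0\bar\nu(y). \tag{8}$$

Write $\mu(a)=\sum_x\mu(x)a(x)$, and similarly for the other measures.

**Lemma 7.1.** There are weights $a:X_*\to[0,1]$ and $b:Y_*\to[0,1]$, extended by zero, such that $D=\mathbf E_Q[ab(\theta-f)]$ and $w=Q[a,b]$ satisfy the following.

1. $D/(\bar\mu(a)\bar\nu(b))=\Theta(mw_0)$.
2. The row and column sums are nearly proportional to $\mu$ and $\nu$:
$$\sum_xa(x)\Big|\sum_yQ(x,y)b(y)(\theta-f)-\frac{D\mu(x)}{\mu(a)}\Big|\le\eta D,$$
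$$\sum_yb(y)\Big|\sum_xQ(x,y)a(x)(\theta-f)-\frac{D\nu(y)}{\nu(b)}\Big|\le\eta D.$$
3. $D\le2mw$ and $w\ge K^{-9400}$.

*Proof.* On $X_*\times Y_*$, let
$$g(x,y)=\frac{Q(x,y)\,(\theta-f(x,y))}{\bar\mu(x)\bar\nu(y)} .$$
Take any $\rho:X_*\to[0,1]$ with $\bar\mu(\rho)\ge1/2$. Set $\alpha_0=\rho\bar\mu/\bar\mu(\rho)$ and $\beta_0=\bar\nu$.

Write $\theta-f=m+(p-f)$, and bound the two parts using (8) and (2). For $\alpha\le L\alpha_0$ and $\beta\le L\beta_0$, this gives
$$g(\alpha,\beta_0)\ge\frac{mw_0}{2048}-2LK^3\epsilon\sqrt\ell,\qquad g(\alpha_0,\beta)\le256mw_0+2LK^3\epsilon\sqrt\ell .$$
For constant $L$, the error terms are at most $mw_0/4096$. So Lemma 6.1 applies with $z=mw_0/4096$ and $\Lambda=2^{21}$. Let $(\alpha,\beta)$ be its output, with value $\gamma$.

Put $L_A=\lceil L\eta^{-360}\rceil$ and $L_B=L\eta^{-3/2}$, and define
$$a=\frac{\alpha}{2L_A\bar\mu}\le\rho,\qquad b=\frac{\beta}{L_B\bar\nu}\le1 .$$
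Then $\bar\mu(a)=1/(2L_A)$, $\bar\nu(b)=1/L_B$ and $D=\gamma/(2L_AL_B)$. Items 1 and 2 are the conclusions of Lemma 6.1 after this rescaling.

To obtain item 3, start with $\rho=1$ and repeat the construction $L_A$ times, subtracting $a$ from $\rho$ each time. Throughout, $\bar\mu(\rho)\ge1/2$. We get pairs $(a_i,b_i)$, with corresponding values $D_i$ and masses $w^{(i)}$, such that
$$\sum_ia_i\le1,\qquad\sum_iD_i\ge\frac z{4L_B}.$$

Suppose that $D_i>2mw^{(i)}$ for every $i$. Starting in $Q$, let Alice name $i$ with probability $a_i(x)$, and let Bob then accept with probability $b_i(y)$. This takes at most $\ell$ bits. Acceptance after $i$ has probability $w^{(i)}$, and the resulting mean lies below $p$ by
$$D_i/w^{(i)}-m\ \ge\ D_i/(2w^{(i)})\ \ge\ m .$$
Hence
$$\phi_\ell(Q)\ge\frac m2\sum_iD_i=\Omega\big(m^2w_0\eta^{3/2}\big)=\Omega\big(w_0K^9\epsilon^2\big)>\ell K^6\epsilon^2 .$$
This contradicts (4). So some pair has $D\le2mw$. For that pair,
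$$w\ge D/(2m)=\Omega\big(w_0\eta^{361.5}\big)\ge K^{-9400}. \qquad\blacksquare$$

### 7.3 Cancelling the row and column sums

Let $s_v=D/\mu(a)$ and $s_u=D/\nu(b)$. By (7), $\mu(X_*)\ge T_2S_2w_0/2$ and $\nu(Y_*)\ge T_1S_1w_0/2$. Item 1 of Lemma 7.1 then gives
$$s_v=O\Big(\frac m{S_2}\Big)\le1,\qquad s_u=O\Big(\frac m{S_1}\Big)\le1,\qquad s_us_v=O\Big(\frac{Dm}{w_0T_1S_1S_2}\Big). \tag{9}$$
Define
$$\tilde a=Aa+s_uu\le1+u,\qquad\tilde b=B\,(b+s_vv)\le1+v .$$

**Lemma 7.2.** The state proportional to $P\tilde a\tilde b$ is good.

*Proof.* Let $V$ and $U$ be the predictions in this state. Expand the measure $P\tilde a\tilde b/Z$ into four terms. The *main term* is $Qab$, and it has mass $w$.

*The two mixed terms.* By (6), the term with weights $Aa$ and $s_vBv$ has mass at most $2s_v\mu(a)/S_2=2D/S_2$. Likewise, the term with weights $s_uu$ and $Bb$ has mass at most $2D/S_1$.

*The product of the reserves.* We have $\mathbf E_P[u\mid y]\le3T_1$ wherever $B(y)>0$. By (4) and (9), this term has mass at most
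$$3T_1s_us_v\,\frac{P_1[v]}{P_1[A]}=\frac D{S_2}\cdot O\Big(\frac{mK}{w_0S_1\kappa_2}\Big)\le\frac D{S_2}.$$
The loss here involves only $\kappa_2$ and not $\kappa_1$. This is why we nested the reserves and took $S_1$ much larger than $S_2$.

The three terms other than the main term thus have total mass at most $5D/S_2\le10w/K^2$.

*The main term.* For $x\in X_*$, the definition of $V$ gives
$$(V(x)-\theta)\cdot\frac1Z\sum_yP(x,y)A(x)\tilde b(y)=s_v\mu(x)-\sum_yQ(x,y)b(y)(\theta-f).$$
Since $\tilde b\ge Bb$, item 2 of Lemma 7.1 yields $\mathbf E_Q[ab\,|V-\theta|]\le\eta D$. The same calculation on columns gives $\mathbf E_Q[ab\,|U-\theta|]\le\eta D$. So the main term gives the event $|V-U|>\epsilon$ mass at most
$$2\eta D/\epsilon\le4\eta mw/\epsilon=4w/K^2 .$$

The whole measure has mass at least $w$. The probability of disagreement is therefore at most $14/K^2\le\delta$. ∎

### 7.4 The protocol

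*Proof of Lemma 4.2.* The agents proceed as follows.

1. Draw the public coins for Alice's reserve. Alice sends index $r$ with probability $(1+u_r(x))/(2J)$, where $u_r$ is the weight belonging to $r$. These probabilities sum to $1$ by the transmission property. Stop if the resulting pair $(u,B)$ is not typical.
2. Draw the public coins for Bob's reserve in $P|B$. Bob sends his index in the same way, with probability proportional to $1+v(y)$. Stop if the resulting pair $(v,A)$ is not typical.
3. Alice accepts with probability $\tilde a(x)/(1+u(x))$, and Bob accepts with probability $\tilde b(y)/(1+v(y))$. Each announces the outcome.

Relative to the untilted law of the reserves, the likelihood of sending the two indices and both accepting is exactly $\tilde a(x)\tilde b(y)/4$. By Lemma 7.2, the resulting state is good. Since $P[\tilde a,\tilde b]\ge Zw$, (5) shows that both agents accept with probability at least
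$$\frac{\kappa_1\kappa_2}{256}\,K^{-9400}\ \ge\ K^{-10^6}\ \ge\ \epsilon^{1/2}.$$
The protocol uses at most $3T_1+3T_2+2\le\epsilon^{-1/2}$ bits. So (b) holds, which is the required contradiction. ∎

## Appendix A: More Proofs

*Proof of Lemma 3.2.* Fix $n\ge\ell$, and for each value of $B$ fix an $n$-bit protocol for $Q|B$. Starting in $Q$, draw $\lceil1/\kappa\rceil$ independent public copies of $B$. Bob accepts each copy with probability $B(y)$ and names the first accepted copy, if there is one. This takes at most $\ell$ bits. The agents then run the protocol for that copy.

Given $y$, the selected weight has density $\xi B(y)/\kappa$ relative to the law of $B$, where
$$\xi=1-(1-\kappa)^{\lceil1/\kappa\rceil}\ge1/2 .$$
So, given only the selected weight, the state is $Q|B$. By Jensen's inequality, forgetting the index and the other copies cannot increase $\mathbf E(p'-p)^2$. Hence
$$\frac1{2\kappa}\,\mathbf E\big[Q[B]\,\phi_n(Q|B)\big]\le\phi_{n+\ell}(Q)\le2n\sigma^2 .$$
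Since $\mathbf E\,Q[B]\ge\kappa/4$, the tilted mean of $\phi_n(Q|B)$ is at most $16n\sigma^2$.

Apply Markov's inequality for $n=\ell,2\ell,4\ell,\dots$, up to the first value exceeding $\epsilon^{-2}$. Except with tilted probability $O(\ell/K^2)\le0.01$, we have $\phi_n(Q|B)\le nK^2\sigma^2/2$ for all these $n$. Intermediate values of $n$ follow by rounding up. Larger values follow from $\phi_n\le1$. ∎

*Proof of Lemma 6.3.* Choose $X'\times Y'\subseteq X_1\times Y_1$ to maximize
$$\frac{Q(X'\times Y')}{(Q_X(X')\,Q_Y(Y'))^{1/4}},$$
and let $w'=Q(X'\times Y')$. The maximum is at least $w_1$. It is at most $\sqrt{w'}$, because both marginal probabilities are at least $w'$. So $w'\ge w_1^2$.

Delete the columns with $Q(X'\times\{y\})>16w'Q_Y(y)/Q_Y(Y')$. They make up at most a $1/16$ fraction of $Y'$ under $Q_Y$. By maximality, they carry mass at most $w'/2$. Let $Y_*$ be the set of remaining columns.

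Next delete the rows with $Q(\{x\}\times Y_*)<(w'/4)\,Q_X(x)/Q_X(X')$. This removes mass at most $w'/4$. Let $X_*$ be the set of remaining rows.

Then $w'/4\le w_0\le w'$, and maximality gives $Q_X(X_*)\ge Q_X(X')/256$. Substituting these bounds into the two deletion thresholds proves the lemma. ∎
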